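# Globally Optimal Value Decomposition in Cooperative MARL with a Known Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition obtains decentralized policies by imposing the Individual-Global-Max (IGM) condition on a joint Q-function. Ye et al. (2022) showed that a complete IGM function class has exponentially many local optima of the TD loss. Since incomplete classes cannot fit all targets, they concluded that gradient-based value decomposition has no optimality guarantee. We show that this conclusion depends on whether the data distribution is known when the architecture is designed. Every continuous IGM architecture, complete or not, has a trap or suboptimal near-minimizers on some matrix game under some data distribution. However, for every fixed full-support data distribution, task size, discount factor and $\epsilon>0$, we construct an IGM architecture whose unmodified TD loss is **strongly convex in the parameters** on every multi-agent MDP with rewards in $[0,1]$. From every initialization, projected gradient descent with a target network finds the optimal policy whenever the action gap is at least $\epsilon$. A randomized version finds an $\epsilon$-optimal policy with high probability without a gap. The construction is exponentially large in the number of agents and extremely ill-conditioned, so we make no claim of efficiency.

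## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents are often trained together and must then act separately. Value decomposition meets this requirement by fitting a joint Q-function whose greedy action can be read from individual Q-functions. This consistency is the IGM condition (Son et al., 2019). VDN (Sunehag et al., 2018) and QMIX (Rashid et al., 2018) enforce it with restricted function classes. QPLEX (Wang et al., 2021b) and QFIX (Baisero et al., 2025) enforce it with complete ones.

Ye et al. (2022) brought the optimizer into this picture. Their Theorem 3.2 gives tasks on which a complete IGM architecture has $\Omega(|\mathcal A|^{|\mathcal S|})$ local optima. They read it as a dilemma: a complete class has a bad landscape, an incomplete class has approximation error, and either defect removes the optimality guarantee. This motivates their transformation of the task into a sequential single-agent one.

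Only the complete side of the dilemma was proved in general. We ask whether the result extends to *all* IGM architectures, and find that the answer depends on the order of two quantifiers.

- **For every architecture there is a bad data distribution** (Theorem 3.1). It comes with a matrix game on which the loss has a trap or suboptimal near-minimizers. Neither completeness nor bounded parameters are needed.
- **For every full-support data distribution there is a good architecture** (Theorem 4.1). Its TD loss is strongly convex. From any initialization, TD learning solves all tasks with the prescribed size, discount, reward range and action gap.

The second result changes only the parameterization. The loss, the bootstrapped target and the greedy rule are the usual ones, and IGM holds exactly at every parameter. We arrange the joint actions along a path on which one agent changes its action at a time, and keep the Q-function concave along that path. Minimizing the TD loss then carries out an elimination procedure that removes actions from the two ends. The resulting Q-function fits its target very poorly, but it retains the two things that TD learning needs: the greedy actions and the differences between state values.

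## 2 Preliminaries & Related Work

### 2.1 RL Models

A multi-agent MDP (MMDP) has a finite state set $\mathcal S$, $n\ge2$ agents, an individual action set $\mathcal A$ with $2\le|\mathcal A|<\infty$, transitions $P$, rewards $r\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Write $N=|\mathcal A|^n$ and $H=1/(1-\gamma)$. The Bellman operator is

$$(\mathcal TQ)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a'),$$

and $Q^*,V^*$ are the optimal values. The MMDP has *gap at least* $\epsilon$ if, at each state, one joint action exceeds all others in $Q^*$ by at least $\epsilon$. A *matrix game* has one state and $\gamma=0$. Two joint actions are *neighbors* if they differ for exactly one agent. We write $\operatorname{sp}(f)=\max f-\min f$.

### 2.2 Value Decomposition and TD Learning

An *IGM architecture* consists of a nonempty parameter set $\Theta\subseteq\mathbb R^d$, a joint function $Q_\theta(s,a)$, and individual functions $Q_{i,\theta}(s,a_i)$. These are continuous in $\theta$ and satisfy

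$$\prod_{i=1}^n\arg\max_{a_i}Q_{i,\theta}(s,a_i)\subseteq\arg\max_aQ_\theta(s,a).\tag{1}$$

Elements of the left side are called *greedy*. As in Ye et al., the mixing function is otherwise arbitrary. Our lower bound uses only the inclusion (1), while our construction satisfies it with equality.

A *data distribution* $D$ is a full-support distribution on $\mathcal S\times\mathcal A^n$. Let $\langle f,g\rangle=\mathbb E_D[fg]$, with norm $\|\cdot\|$, and let $f^\circ=f-\langle f,1\rangle$. The TD loss with target parameter $\theta^-$ is

$$\mathcal L(\theta;\theta^-)=\|Q_\theta-\mathcal TQ_{\theta^-}\|^2.\tag{2}$$

In round $\ell$, *TD learning* starts from $\theta_\ell$ and obtains $\theta_{\ell+1}$ by $M$ steps of projected gradient descent on $\mathcal L(\cdot;\theta_\ell)$, with exact gradients and a constant step size.

Earlier guarantees assume global minimization or change the learning problem. Wang et al. (2021a) prove convergence for a complete class when each regression is solved globally. Weighted QMIX (Rashid et al., 2020) shows that an incomplete class can recover the right greedy action, using target-dependent weights and exact projection. Our aim of preserving only the greedy action and its value follows that work and QTRAN (Son et al., 2019). GVR (Wan et al., 2022) modifies targets and replay to remove suboptimal stable points. Tao et al. (2026) regard making the optimum the only stable point as nearly infeasible, and use several rounds of factorization instead. Hu et al. (2025) drop the architectural IGM constraint and study local stability. We know of no earlier IGM architecture with a guarantee from every initialization under the unmodified loss (2).

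## 3 Suboptimality of All IGM Architectures under Unknown Data Distributions

We first formalize the two sides of the dilemma.

**Definition 3.1.** Consider a matrix game with unique optimum $x^*$, a data distribution $D$, and the loss $\mathcal L(\theta)=\|Q_\theta-r\|^2$. An architecture is *reliable* on $(r,D)$ if both of the following hold.

- **(A) Correct minimizers.** For some $\delta>0$, every $\theta$ with $\mathcal L(\theta)<\inf\mathcal L+\delta$ has $x^*$ as its only greedy action.
- **(B) No trap.** There is no action $x\ne x^*$ and nonempty relatively open subset of $\Theta$ such that every continuous path of nonincreasing loss starting there keeps $x$ as its only greedy action.

**Theorem 3.1.** *For every IGM architecture for matrix games, there are a game with rewards in $[0,1]$ and gap at least $1/20$, and a data distribution, on which the architecture is not reliable.*

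An architecture that is correct under every weighting must estimate the value of a competitive action accurately. To let descent leave that action, it must give a poor neighbor the same value. These two demands violate the monotonicity of least-squares fitting. The proof is in Appendix A.1.

## 4 A Sequential Elimination Framework for Value Decomposition

Now fix $\mathcal S,\mathcal A,n,\gamma,D$ and $\epsilon\in(0,1]$. The architecture will not depend on $r$ or $P$. Set

$$U=4H,\qquad J=\lceil192H^2/\epsilon\rceil,\qquad\eta=\frac{2U}{J}\le\frac{\epsilon}{24H},\qquad t_j=-U+j\eta.$$

Let $\sigma$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Two large constants, $B\ge128U$ and then $R\ge1$, are chosen in Lemma A.2.

### 4.1 Sequential Elimination

List the joint actions in a reflected Gray code, so that consecutive actions are neighbors. Identify them with the positions $1,\dots,N$. The following construction is repeated with separate parameters at every state, and we omit the state from the notation.

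There are $J$ *stages*. Each consists of *left gates* at positions $1,2,\dots,N-2$, followed by *right gates* at positions $N,N-1,\dots,3$. Number all $K=2J(N-2)$ gates in this order. Gate $k$ has position $a_k$, stage $j_k$, and a parameter $z_k\in[0,1]$. Its *output* is

$$o_k=E_kz_k.$$

To define $E_k$, let $\lambda_a$ and $\rho_a$ be the running sums of the outputs of earlier left and right gates at position $a$, with $\lambda_0=\rho_{N+1}=1$. For a gate at position $a$, put

$$E_k=\begin{cases}\sigma(2\lambda_{a-1}-1)\,\sigma(2-4\rho_{a+2})&\text{for a left gate},\\ \sigma(2\rho_{a+1}-1)\,\sigma(2-4\lambda_{a-2})&\text{for a right gate}.\end{cases}\tag{3}$$

A gate *fires* if its output is positive, and a position is *touched* if some gate there fires. The first factor in (3) makes elimination proceed inward. The second stops the two fronts before they meet.

Let $\lambda^j,\rho^j$ be the sums after stage $j$, and define

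$$F_j=\prod_{b=2}^{N-1}\sigma\big(8(\lambda^j_{b-1}+\rho^j_{b+1})-1\big),\qquad W=\prod_{b=2}^{N-1}\sigma\big(16(\lambda^J_{b-1}+\rho^J_{b+1})-1\big),$$

$$\mu=-U+\eta\sum_{j=1}^J(1-F_j)\in[-U,U].$$

Here $F_j$ and $W$ are smooth indicators that elimination has finished, and $\mu$ records the threshold at which it did. With further parameters $h_a\in[0,2U]$, let

$$q(a)=\mu+Wh_a-\eta(a/N)^2-\sum_{k:\,a_k=a}C_ko_k,\qquad C_k=B^{K+1-k}.\tag{4}$$

The parameter $\theta$ collects $(z,h)$ over all states. Thus $\Theta$ is a box, and projection onto it is coordinatewise clipping.

### 4.2 Making the TD Loss Convex

We want a gate to fire when the target at its position is below its threshold. This will be achieved by minimizing $\Phi(\theta)-2\langle q_\theta,y\rangle$, where $y$ is the centered target and

$$\Phi(\theta)=\sum_s\Big[\sum_kD(s,a_k)C_k\big(\eta(z_k+1)^2-2t_{j_k}o_k\big)+\sum_aD(s,a)\big(h_a^2+2\mu Wh_a\big)\Big].\tag{5}$$

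Objectives of this price-minus-payoff form are familiar from scoring rules (Savage, 1971). Encoding a circuit in a convex program is also classical (Dobkin et al., 1979).

To turn the TD loss into this objective, we add one scalar to all entries of $Q$. Fix a vector $\xi\in[0,1]^{\mathcal S\times\mathcal A^n}$, which is zero except in Corollary 4.1.

**Definition 4.1** (Elimination architecture). *With $g(\theta)=\Phi(\theta)-\|q_\theta^\circ\|^2-2\langle q_\theta^\circ,\xi\rangle$, let*

$$Q_\theta=q_\theta^\circ+HR+\frac{g(\theta)}{2R},\qquad Q_{i,\theta}(s,b)=\max\{Q_\theta(s,a):\text{agent }i\text{ plays }b\text{ in }a\}.\tag{6}$$

The offset creates a mean TD error close to $R$. Squaring that error contributes approximately $R^2+g(\theta)$, which replaces $\|q_\theta^\circ\|^2$ by $\Phi$. Because the offset is common to all states, it does not affect any policy.

**Theorem 4.1** (Global optimality with a known data distribution). *Fix $\mathcal S,\mathcal A,n,\gamma,D,\epsilon$ as above and let $\xi=0$. There are constants $B,R,M$ and a step size such that the architecture (6), which has $O(|\mathcal S|NH^2/\epsilon)$ parameters, has the following properties on every MMDP with these $\mathcal S,\mathcal A,n,\gamma$ and rewards in $[0,1]$.*

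1. *$Q_\theta$ is smooth in $\theta$, and (1) holds with equality for every $\theta\in\Theta$.*
2. *For every $\theta^-\in\Theta$, the loss $\mathcal L(\cdot;\theta^-)$ is strongly convex on $\Theta$.*
3. *From every $\theta_0\in\Theta$ and for all $\ell\ge\ell_0=O(H\log(2H/\epsilon))$, TD learning satisfies $\operatorname{sp}(\max_aQ_{\theta_\ell}(\cdot,a)-V^*)\le\epsilon$. If the gap is at least $\epsilon$, its only greedy policy is the optimal one.*

Random tie-breaking removes the gap assumption.

**Corollary 4.1.** *Let $\delta\in(0,1)$. Build the architecture with accuracy $\delta\epsilon/(H|\mathcal S|N)$ in place of $\epsilon$, and draw the entries of $\xi$ independently and uniformly from $[0,\epsilon/H]$. Properties 1 and 2 still hold. For each MMDP as above, with probability at least $1-\delta$ over $\xi$, TD learning from every initialization eventually has a fixed greedy policy $\pi$ with $V^\pi\ge V^*-\epsilon$ at all states.*

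The proofs are in Appendices A.2–A.5. The bound on $\ell_0$ counts target updates. The number $M$ of gradient steps per update is enormous, since the weights $C_k$ span a ratio of $B^{K-1}$.

## 5 A Didactic Example

Table 1 shows two coordination games, each with a suboptimal strict Nash equilibrium. The fitted function deliberately misvalues that equilibrium and its neighbors. It has a single peak along the path, located at the optimum.

Table 1: Rewards and loss-minimizing $Q$, up to an additive constant and errors $O(\eta)$.

| Joint action | (1,1) | (1,2) | (2,2) | (2,1) |
|---|---|---|---|---|
| Game I reward | **1** | 0 | 1/2 | 0 |
| Fitted $Q$ | **1** | 1/2 | very low | very low |
| Game II reward | 1/2 | 0 | **1** | 0 |
| Fitted $Q$ | very low | 1/2 | **1** | very low |

These games also show why a gap or randomization is needed. Take any IGM architecture with a strongly convex loss on a box that solves both games, and interpolate between their rewards. The unique minimizer moves continuously. When $(1,1)$ first ceases to be the only greedy action, one of its neighbors is greedy too, and that neighbor has reward zero.

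## 6 Conclusion

The dilemma of Ye et al. holds for every IGM architecture that must cope with all data distributions, and fails once the distribution is known. IGM, the squared TD loss and gradient descent are therefore compatible with global optimality in finite MMDPs. Our construction does not cover partial observability or a data distribution that changes with the policy. It remains open whether the same guarantee is possible with a condition number polynomial in the size of the task.

# A Appendix

## A.1 Suboptimality under Unknown Data Distributions

*Proof of Theorem 3.1.* Call a game *admissible* if its rewards lie in $[0,1]$ and its gap is at least $1/20$. Suppose the architecture is reliable on all admissible games under all data distributions. Rescaling the loss changes nothing, so we allow any positive weights $D$. Let $\mathcal F$ be the closure of $\{Q_\theta:\theta\in\Theta\}$. Every weighted loss attains its minimum on $\mathcal F$.

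**Step 1: reweighting.** Let $r$ be admissible with optimum $x^*$, and let $Q$ minimize $\mathcal L_{r,D}$ on $\mathcal F$. Choose $\theta_i$ with $Q_{\theta_i}\to Q$. By (A), $x^*$ is eventually the only greedy action, so $Q(x^*)=\max Q$.

Suppose an admissible game $r'$ is obtained by moving one entry $r(a)$ toward $Q(a)$ without reaching it. We claim that $x^*$ is optimal in $r'$. Replace the weight of $a$ by

$$D'(a)=D(a)\frac{r(a)-Q(a)}{r'(a)-Q(a)}\ge D(a).$$

Expanding the squares around $Q$ gives, for all $Q'\in\mathcal F$,

$$\mathcal L_{r',D'}(Q')-\mathcal L_{r',D'}(Q)=\mathcal L_{r,D}(Q')-\mathcal L_{r,D}(Q)+(D'(a)-D(a))(Q'(a)-Q(a))^2\ge0.$$

Hence the same sequence $\theta_i$ minimizes the new loss, and (A) proves the claim.

**Step 2: a lightly weighted action.** Fix joint actions $x,u$ that differ for two agents. Let $\mathcal F_0$ be the closure of the set obtained from $\mathcal F$ by deleting coordinate $u$. Consider a vector $b\ge0$ on the remaining coordinates such that

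- $t:=b(x)\in[0.6,0.9]$ and $b(a)\le t-0.1$ for $a\ne x$;
- $b$ has a unique Euclidean nearest point $\Pi_b$ in $\mathcal F_0$.

We show that

$$|\Pi_b(x)-t|\le0.1,\qquad\Pi_b(x)=\max\Pi_b,\qquad\Pi_b(x')=\Pi_b(x)\ \text{ for some neighbor }x'\text{ of }x.\tag{7}$$

Extend $b$ to games $r^\pm$ by $r^\pm(u)=t\pm0.05$. Both are admissible. The optimum is $x$ in $r^-$ and $u$ in $r^+$. Give $u$ weight $\alpha$ and all other actions weight $1$. Denote the losses by $\mathcal L^\pm_\alpha$ and choose minimizers $Q^\pm_\alpha\in\mathcal F$.

As $\alpha\to0$, both minimum losses tend to $e=\operatorname{dist}(b,\mathcal F_0)^2$. By uniqueness of $\Pi_b$, any elements of $\mathcal F$ whose losses tend to $e$ converge to $\Pi_b$ outside coordinate $u$.

If $Q^-_\alpha(x)<t-0.1$, moving $r^-(x)$ to $t-0.1$ gives an admissible game with optimum $u$. If $Q^+_\alpha(x)>t+0.1$, moving $r^+(x)$ to $t+0.1$ gives an admissible game with optimum $x$. Both contradict Step 1. Also $Q^-_\alpha(x)=\max Q^-_\alpha$. Taking limits proves the first two parts of (7).

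For the third, choose $\theta_\alpha$ with only greedy action $x$ and $\mathcal L^-_\alpha(\theta_\alpha)\to e$. Since $\sqrt{\mathcal L^+_\alpha}\le\sqrt{\mathcal L^-_\alpha}+0.1\sqrt\alpha$, we also have $\mathcal L^+_\alpha(\theta_\alpha)\to e$. The set

$$\{\theta:\ x\text{ is the only greedy action},\ \mathcal L^+_\alpha(\theta)<\mathcal L^+_\alpha(\theta_\alpha)+\alpha\}$$

is nonempty and open. By (B), along some path of nonincreasing $\mathcal L_\alpha^+$ from this set, the greedy set ceases to be $\{x\}$. At the first such time $x$ is still greedy, by continuity. The greedy set is a product, so it also contains a neighbor $x'$ of $x$, and $x'\ne u$. By (1), $Q(x')=Q(x)$ at this parameter. These parameters have losses tending to $e$. Passing to a subsequence with fixed $x'$ proves (7).

**Step 3: monotonicity.** Almost every point of Euclidean space has a unique nearest point in a given nonempty closed set (Erdős, 1945). We can therefore choose $b$ with $b(x)\in(0.89,0.9)$ and other entries in $(0,0.01)$ such that uniqueness holds for $b$ and for $b-\frac14\mathbf 1_x+\frac12\mathbf 1_{x'}$, for every neighbor $x'$ of $x$.

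Take the neighbor $x'$ given by (7) for $b$, and let $b'=b-\frac14\mathbf 1_x+\frac12\mathbf 1_{x'}$. Step 2 applies to $b'$ as well. For $\Delta=\Pi_{b'}-\Pi_b$, it gives

$$\Delta(x')\le\Delta(x)\le-0.25+0.2<0.$$

Adding the two nearest-point inequalities for $b$ and $b'$ gives $\Delta\cdot(b'-b)\ge0$. But

$$\Delta\cdot(b'-b)=-\tfrac14\Delta(x)+\tfrac12\Delta(x')\le\tfrac14\Delta(x)<0,$$

a contradiction. $\square$

## A.2 The IGM Property

By (3), a left gate at $a$ can fire only if $\lambda_{a-1}>1/2$ and $\rho_{a+2}<1/2$. Running sums never decrease, so induction gives the following.

**Prefix property.** *When a left gate at $a$ fires, already $\lambda_b>1/2$ for all $b<a$. When a right gate at $a$ fires, already $\rho_b>1/2$ for all $b>a$.*

In particular, the untouched positions always form an interval. Write $v_\theta(s)=\max_aq_\theta(s,a)$.

**Lemma A.1.** *For every $\theta\in\Theta$ and every state:*

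1. *some position is never touched, and $-U-\eta\le\mu-\eta\le v_\theta\le3U$;*
2. *the sequence $q(1),\dots,q(N)$ is strictly concave;*
3. *condition (1) holds with equality.*

*Proof.* Suppose all positions are touched. Both kinds of gates must then fire. Let $a$ be the largest position of a firing left gate and $b$ the smallest position of a firing right gate, so that $b\le a+1$. Choose one firing gate of each kind at these positions. If the right gate is earlier, the prefix property gives $\rho_{a+2}>1/2$, which prevents the left gate from firing. If the left gate is earlier, it gives $\lambda_{b-2}>1/2$, which prevents the right gate from firing. So some position is untouched, and there $q\ge\mu-\eta$. The upper bound follows from (4).

For part 2, split the last sum in (4) into the contributions $d^L(a)$ and $d^R(a)$ of left and right gates. If $b\ge2$ and $k$ is the first firing left gate at $b$, then

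$$d^L(b)\le2C_k,\qquad d^L(b-1)\ge BC_k/2.$$

Hence $d^L(b-1)\ge4d^L(b)$, which also holds when no such gate fires. Symmetrically, $d^R(b+1)\ge4d^R(b)$. The second difference of $d^L+d^R$ at an interior position $b$ is therefore at least

$$\tfrac12\big(d^L(b-1)+d^R(b+1)\big)\ge\tfrac B2\big(\lambda^J_{b-1}+\rho^J_{b+1}\big)\ge0.$$

If $W>0$, this exceeds $B/32\ge4U$, while the second difference of $Wh$ is at most $4U$. So $Wh-d^L-d^R$ is concave whether or not $W=0$. The quadratic term in (4) makes $q$ strictly concave.

Consequently $\arg\max Q_\theta(s,\cdot)$ is one joint action or two neighbors. Such a set equals the product of its coordinate projections. By (6), these projections are the individual argmax sets. $\square$

All functions in (3)–(5) are smooth, so this proves part 1 of Theorem 4.1.

## A.3 Convexity of the TD Loss

For a target parameter $\theta^-$, put $Y=\mathcal TQ_{\theta^-}$ and $y=(Y+\xi)^\circ$. Up to one additive constant, $y=r+\xi+\gamma Pv_{\theta^-}$. Since $y$ has mean zero, Lemma A.1 gives

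$$\|y\|_\infty\le\operatorname{sp}(y)\le2+\gamma\operatorname{sp}(v_{\theta^-})\le5U.\tag{8}$$

**Lemma A.2.** *One can choose $B$ and then $R$, independently of $r,P,\xi,\theta^-$, so that $\nabla^2\mathcal L(\cdot;\theta^-)\succeq\eta D_{\min}I$ on $\Theta$, and the minimizer satisfies the following at every state.*

- *(R1) If gate $k$ fires, then $y(a_k)<t_{j_k}$.*
- *(R2) If $E_k=1$ and $y(a_k)\le t_{j_k}-3\eta$, then $o_k=1$.*
- *(R3) $\big|h_a-\operatorname{clip}_{[0,2U]}\big(W(y(a)-\mu)\big)\big|\le\eta$ for every $a$.*

*Proof.* By (6), $\langle Y,1\rangle=\gamma HR+\beta$. For fixed $B$, the number $\beta$ is bounded uniformly in $R\ge1$ and in $r,P,\xi,\theta^-$. Separate the loss into its centered part and its mean, and use $HR-\gamma HR=R$:

$$\begin{aligned}\mathcal L&=\|q_\theta^\circ-Y^\circ\|^2+\Big(R-\beta+\frac g{2R}\Big)^2\\&=\text{const}+\underbrace{\Phi(\theta)-2\langle q_\theta,y\rangle}_{G(\theta)}-\frac{\beta g}R+\frac{g^2}{4R^2}.\end{aligned}\tag{9}$$

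For fixed $B$, the last two terms and their first two derivatives tend uniformly to zero as $R\to\infty$.

Up to a constant, $G$ is a sum over states of functions $\sum_{k=1}^{K+1}C_kf_k$, where $C_{K+1}=1$ and

$$f_k=D(s,a_k)\big[\eta(z_k+1)^2-2E_kz_k(t_{j_k}-y(a_k))\big]\qquad(k\le K),$$

$$f_{K+1}=\sum_aD(s,a)\big[h_a^2-2Wh_a(y(a)-\mu)-2\mu y(a)\big].$$

For $k\le K$, the function $f_k$ involves only $z_1,\dots,z_k$, and $E_k$ does not involve $z_k$. For given $y$, none of the $f_k$ depends on $B$. By (8) and compactness, their first and second partial derivatives are bounded by a constant $\kappa$ independent of $B$.

Assign index $k$ to $z_k$ and index $K+1$ to every $h_a$. Divide each row and column of the Hessian of $G$ by $\sqrt{C_k}$, where $k$ is its index. Within a state, an entry with indices $k<l$ then has magnitude at most

$$\frac{\kappa\sum_{i\ge l}C_i}{\sqrt{C_kC_l}}\le\frac{2\kappa}{\sqrt B}.$$

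The diagonal entry of $z_k$ is within $2\kappa/B$ of $2\eta D(s,a_k)$. The $h$-block is diagonal with entries $2D(s,a)$. For large $B$, the rescaled Hessian is therefore at least $\frac32\eta D_{\min}I$. So is the original Hessian, since all $C_k\ge1$. Taking $R$ large in (9) gives the claimed bound for $\mathcal L$.

The same estimates give

$$\frac{\partial\mathcal L}{\partial z_k}=2\eta D(s,a_k)C_k\Big[z_k+1-\frac{E_k(t_{j_k}-y(a_k))}\eta+e_k\Big],$$

$$\frac{\partial\mathcal L}{\partial h_a}=2D(s,a)\big[h_a-W(y(a)-\mu)+e'_a\big].$$

The later terms of $G$ contribute $O(1/B)$ to $e_k$. All remaining errors come from the last two terms of (9). So we may choose $B$, and then $R$, large enough that also $|e_k|\le1$ and $|e'_a|\le\eta$.

At the minimizer, $z_k>0$ implies $\partial\mathcal L/\partial z_k\le0$, and hence $E_k(t_{j_k}-y(a_k))>0$. This proves (R1). Likewise, $z_k<1$ implies $\partial\mathcal L/\partial z_k\ge0$, and hence $E_k(t_{j_k}-y(a_k))<3\eta$. This proves (R2). The optimality condition for $h_a$ is $h_a=\operatorname{clip}_{[0,2U]}(W(y(a)-\mu)-e'_a)$, which gives (R3). $\square$

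## A.4 Correctness of the Minimizer

Fix a state. Let $x$ maximize $y$ there, and write $y_1=y(x)$ and $y_2=\max_{a\ne x}y(a)$.

**Lemma A.3.** *At the minimizer of the TD loss, $v=\max_aq(a)$ satisfies*

$$\min(y_1,U)-6\eta\le v\le\max(y_1,-U)+4\eta.\tag{10}$$

*If also $\|y\|_\infty\le U$ and $y_1-y_2\ge4\eta$, then*

$$q(x)-q(a)\ge y_1-y_2-6\eta\qquad\text{for all }a\ne x.\tag{11}$$

*Proof.* **Step 1: progress of a stage.** Let $2\le b\le N-1$, and suppose $y(a)\le t_j-3\eta$ for all $a<b$. We claim that

$$\lambda^j_{b-1}\ge1\quad\text{or}\quad\rho^j_{b+1}>1/4.\tag{12}$$

If all left gates of stage $j$ at positions below $b$ output $1$, the first alternative holds. Otherwise consider the first that does not, at position $a$. It sees $\lambda_{a-1}\ge1$, and (R2) shows that $E_k<1$. By (3), $\rho_{a+2}>1/4$. Since $b+1\ge a+2$, the prefix property gives the second alternative.

Symmetrically, if $y(a)\le t_j-3\eta$ for all $a>b$, then

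$$\rho^j_{b+1}\ge1\quad\text{or}\quad\lambda^j_{b-1}>1/4.\tag{13}$$

**Step 2: upper bounds.** If $t_j\ge y_2+3\eta$, then (12) applies to every interior $b\le x$ and (13) to every interior $b\ge x$. Thus $F_j=1$. It follows that $\mu\le\max(-U,y_2+3\eta)$. By (4) and (R3),

$$q(a)\le\max(\mu,y(a))+\eta\le\max(-U,\ y_2+3\eta,\ y(a))+\eta.\tag{14}$$

This proves the upper bound in (10).

**Step 3: a clear winner is never touched.** Suppose $y_1\ge\max(y_2+4\eta,t_1)$, and suppose the first firing gate at $x$ belongs to stage $j$. By (R1), $t_j>y_1$. Hence $j\ge2$ and $t_{j-1}>y_2+3\eta$.

If it is a left gate, then $x\le N-2$, and we apply (13) at stage $j-1$ with $b=x+1$. Since $\lambda^{j-1}_x=0$, we obtain $\rho^{j-1}_{x+2}\ge1$, so the gate cannot fire. For a right gate, (12) with $b=x-1$ gives the same contradiction. Thus $x$ is untouched.

**Step 4: the lower bound.** Recall that $v\ge\mu-\eta$. If all $F_j$ vanish, then $\mu=U$ and we are done. Otherwise let $j$ be the first stage with $F_j>0$. Then $W=1$ and $\mu\ge t_j-\eta$.

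Call a position $a$ *covered* if $v\ge\min(y(a),U)-2\eta$. Every position touched by the end of stage $j$ is covered, since (R1) gives $y(a)<t_j\le\mu+\eta$. Every position that is never touched is also covered, since (R3) gives

$$q(a)\ge\mu+\operatorname{clip}_{[0,2U]}(y(a)-\mu)-2\eta\ge\min(y(a),U)-2\eta.\tag{15}$$

At most two positions are untouched after stage $j$, because three consecutive ones would force $F_j=0$. At least one is never touched, by Lemma A.1. So at most one position is uncovered.

If $x$ is covered, the lower bound holds. Otherwise $x$ is touched and a position of value $y_2$ is covered. By Step 3, either $y_2>y_1-4\eta$ or $y_1<t_1$. In the first case, $v\ge\min(y_1,U)-6\eta$. In the second, $v\ge-U-\eta>y_1-2\eta$. This proves (10).

**Step 5: the greedy action.** Under the additional assumptions, Step 3 shows that $x$ is untouched. Also $t_J=U\ge y_2+3\eta$, so $F_J=W=1$ by Step 2. Now (15) gives $q(x)\ge y_1-2\eta$, and (14) gives $q(a)\le y_2+4\eta$ for $a\ne x$. $\square$

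## A.5 Optimality of TD Learning

*Proof of Theorem 4.1.* Parts 1 and 2 follow from Lemmas A.1 and A.2. We prove part 3 for arbitrary $\xi$, with $V^*$, $Q^*$ and the gap referring to the reward $r+\xi$.

The Hessians of the losses lie between fixed positive multiples of the identity, uniformly in the MMDP, $\xi$ and the target. With a sufficiently small constant step size, projected gradient descent therefore contracts the distance to the minimizer by a uniform factor. Since $\Theta$ is compact, we can fix $M$ so that each round ends with $q$ within $\eta$, in sup norm, of its value at the minimizer.

Write $v_\ell=v_{\theta_\ell}$, and let $y^{(\ell)}$ be the centered target of round $\ell$. By (10),

$$\min\big(\max_ay^{(\ell)}(s,a),U\big)-7\eta\le v_{\ell+1}(s)\le\max\big(\max_ay^{(\ell)}(s,a),-U\big)+7\eta.\tag{16}$$

*The targets enter $[-U,U]$.* The interval $[\min y^{(\ell)},\max y^{(\ell)}]$ contains $0$. By (16), all values of $v_{\ell+1}$ lie within $7\eta$ of this interval. Using (8) and $14\eta\le1$,

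$$\operatorname{sp}(y^{(\ell+1)})\le3+\gamma\operatorname{sp}(y^{(\ell)}).$$

As $\operatorname{sp}(y^{(0)})\le20H$, we get $\|y^{(\ell)}\|_\infty\le3H+20H\gamma^\ell\le U$ for all $\ell\ge3H$.

*The values converge up to a constant.* From then on, (16) says that $v_{\ell+1}$ is within $7\eta$ of the optimal Bellman backup of $v_\ell$, up to a constant common to all states. The backup is monotone and multiplies constant shifts by $\gamma$. Hence

$$\operatorname{sp}(v_{\ell+1}-V^*)\le\gamma\operatorname{sp}(v_\ell-V^*)+14\eta.$$

This span is always at most $22H$. After $\lceil H\ln(22/\eta)\rceil$ further rounds, it stays at most $15\eta H\le\epsilon$. Since $Q_\theta-q_\theta$ is constant, the value claim follows.

*The greedy policy is optimal.* In these later rounds, $\operatorname{sp}(y^{(\ell)}-Q^*)\le15\eta H$. If the gap is at least $\epsilon$, the optimal action at each state leads in $y^{(\ell)}$ by at least $\epsilon-15\eta H\ge9\eta$. By (11), it leads in $q$ by at least $3\eta$ at the minimizer, and hence by at least $\eta$ at $\theta_{\ell+1}$. By (1), it is the only greedy action. $\square$

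*Proof of Corollary 4.1.* We use the isolation argument of Mulmuley et al. (1987). Let $\epsilon'=\delta\epsilon/(H|\mathcal S|N)$, and suppose the MMDP with reward $r+\xi$ does not have gap at least $\epsilon'$. Then there is a pair $(s,a)$ such that some action other than $a$ is optimal at $s$ and

$$V^*(s)-\epsilon'<Q^*(s,a)\le V^*(s).$$

On this event, $V^*$ equals the optimal value $V^-$ of the MMDP in which $a$ is forbidden at $s$. The function $V^-$ does not depend on $\xi(s,a)$, and

$$V^-(s)-\epsilon'<r(s,a)+\xi(s,a)+\gamma(PV^-)(s,a)\le V^-(s).$$

Conditionally on the other entries of $\xi$, this has probability at most $\epsilon'H/\epsilon$. A union bound over $(s,a)$ shows that the perturbed MMDP has gap at least $\epsilon'$ with probability at least $1-\delta$.

In that case, the preceding proof shows that TD learning reaches and keeps its optimal policy from every initialization. The perturbation raises the value of every policy by an amount in $[0,\epsilon]$, so this policy is $\epsilon$-optimal for the original reward. $\square$
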